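\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{itheorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\theitheorem}{\Alph{itheorem}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Learning a language and keeping it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{coherence threshold} is the number of sentences which each
child must hear if a population is to keep a common language. We find
its worst-case order for batch learners choosing among $n$ grammars,
with no assumption on the overlaps or on the dependence between
grammars. It is $(\log n)^{3/2}$ for deterministic grammars and
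$(\log n)^2/\log\log n$ for stochastic ones, although $O(\log n)$
sentences are enough for an individual to learn. The upper bounds use
an arbitrarily small symmetry-breaking term in the fitness. The lower
bounds hold with or without such a term, and for every unbiased
learning algorithm. For linear threshold grammars in dimension $d$ no
such term is needed, and the threshold has order $d^{3/2}$.
\end{abstract}
\maketitle

\section*{Introduction}

Rivin \cite{riv} computed the number of words which the batch learner
needs in order to single out one of $n$ concepts, when the overlaps are
random and the concepts independent. The question behind this
computation is due to Nowak, Komarova and Niyogi \cite{nkn,knn}. Suppose
that each child learns from $b$ sentences of a parent, and that those
who communicate better have more children. How large must $b$ be for the
population to keep a common language? They called the answer the
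\emph{coherence threshold}. It limits the size of a \emph{universal
grammar}, that is, of the list from which the children choose.

The threshold is known when all the overlaps are equal. In less
symmetric situations it has been estimated by the learning time of one
individual. We determine its worst-case order over all universal
grammars, and find that keeping a language is polynomially harder than
learning it. Here are the results; the terms are defined below.

\begin{itheorem}\label{main}
Fix $0<\epsilon<1/2$, and set
\begin{itemize}
\item $b_n=(\log n)^{3/2}$ in the case of deterministic grammars;
\item $b_n=(\log n)^2/\log\log n$ in the case of stochastic grammars.
\end{itemize}
There are $C_1,C_2>0$, depending only on $\epsilon$, such that in
either case the following hold for all large $n$.
\begin{enumerate}
\item If $b\ge C_2b_n$, then for \emph{every} universal grammar of size
at most $n$ there is a bonus of size at most $\epsilon$ for which batch
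learners have an equilibrium of coherence at least $1-\epsilon$.
Moreover, if a suitable grammar is taken as the standard, then every
population containing it converges to an equilibrium of coherence at
least $1-\epsilon$.
\item There is a universal grammar of size at most $n$ such that, for
$b\le C_1b_n$, the coherence of \emph{every} population has upper limit
at most $1/2+\epsilon$ as time goes to infinity. This holds for every
unbiased learning algorithm and every fitness with values in $[1,3]$,
however the fitness depends on time and on the population.
\end{enumerate}
\end{itheorem}

In (2), the value $1/2$ is essentially the coherence of people who
choose their grammars at random.

\begin{itheorem}\label{vc}
Fix $0<\epsilon<1/2$. There are $C_1,C_2>0$ such that the following hold
for all large $d$.
\begin{itemize}
\item For deterministic grammars with two forms and Vapnik--Chervonenkis
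dimension at most $d$, the conclusions of Theorem \ref{main}(1) hold as
soon as $b\ge C_2d^{3/2}$, whatever the number of grammars.
\item For linear threshold grammars in dimension $d$, with no bonus,
batch learners have an equilibrium of coherence at least $1-\epsilon$ if
$b\ge C_2d^{3/2}$. If $b\le C_1d^{3/2}$, the coherence of every
population has upper limit at most $1/2+\epsilon$.
\end{itemize}
\end{itheorem}

The rest of this Introduction describes the learner and the population.
Section \ref{model} sets up the model, and Section \ref{previous}
discusses earlier work. Section \ref{general} reduces coherence to a
problem of statistical estimation, which is solved for the two kinds of
grammars in Sections \ref{det} and \ref{stoch}. Section \ref{lower}
constructs the matching examples, and Section \ref{linear} treats linear
thresholds. In Section \ref{compare} we compare the answers with
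learning times.

\subsection*{Batch Learning}
The child records $b$ independent sentences of the parent, and then
picks a grammar with probability proportional to the likelihood of the
record. For deterministic grammars this is the learner of
\cite{nkn,riv}: intersect the lists of grammars consistent with the
sentences, and choose uniformly from what is left.

We call an arbitrary learning algorithm \emph{unbiased} if the child of
a uniformly distributed parent is uniformly distributed. The batch
learner is unbiased. A lower bound needs some such condition, since
children who always choose the first grammar agree without hearing
anything.

\subsection*{The Language Dynamical Equation}
Let $x_i$ be the fraction of the population which uses grammar $i$, let
$f_i$ be its fitness, and let $Q_{ij}$ be the probability that a parent
using $i$ has a child using $j$. The equation of \cite{nkn,knn} is
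\begin{equation}\label{lde}
\dot x_j=\sum_i x_if_iQ_{ij}-\phi x_j,\qquad \phi=\sum_i x_if_i .
\end{equation}
If $a_{ij}$ is the overlap of grammars $i$ and $j$, the \emph{coherence}
of $x$ is $\sum_{i,j}a_{ij}x_ix_j$. We take
\begin{equation}\label{fit}
f_i=1+\sum_j a_{ij}x_j+\beta_i,\qquad 0\le\beta_i\le1.
\end{equation}
The case $\beta=0$ is the original model, with background fitness $1$.
We call $\beta$ the \emph{bonus}, and $\max\beta_i$ its size. A small
bonus plays the part of the weak external field of statistical
mechanics: it decides which language is to be kept.

We say that the grammar $c$ is taken as the \emph{standard} if
(\ref{fit}) is replaced by $f_i=1+a_{ic}$, so that speakers are judged
against $c$ and not against each other.

\section{The mathematical model}\label{model}

A \emph{stochastic grammar} is a probability distribution on a finite
set of sentences. A universal grammar of size $n$ is any list
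$P_1,\dots,P_n$ of these. Repetitions are allowed. The overlap and the
distance are
$$
a_{ij}=\sum_w\min\bigl(P_i(w),P_j(w)\bigr),\qquad \dist(i,j)=1-a_{ij}.
$$
Thus $\dist$ is the total variation distance, and it satisfies the
triangle inequality. We write $B(c,\rho)=\{i:\dist(i,c)\le\rho\}$.

The grammars are \emph{deterministic} if each is a map $G_i$ from
meanings to forms, and a sentence is a pair $(z,G_i(z))$, where the
meaning $z$ has a distribution $\mu$ common to all speakers. In this
case $a_{ij}=\mu(G_i=G_j)$. This is the probability that a sentence of
one grammar is consistent with the other, as in \cite{nkn,riv}.

Throughout, $I$ is a uniformly random parent, $S$ is the record of $b$
of his sentences, and $I'$ is the choice of the batch learner. Inner
products and norms of functions on the list refer to the uniform
probability measure, and $\|\cdot\|$ is the $L^2$ norm. Logarithms are
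natural.

\section{Previous results}\label{previous}

When all overlaps equal a fixed number less than $1$, the coherence
threshold has order $n$ for the memoryless learner and $\log n$ for the
batch learner \cite{nkn,knn}. The bifurcations of this symmetric system
are analyzed in \cite{mit}, and versions with noise and networks in
\cite{net}. For uniformly distributed overlaps the learning times have
order $n\log n$ and $n$ respectively \cite{kr,riv}, and these orders are
quoted as coherence thresholds in \cite{nature}. For general $Q$ the
equation can be chaotic \cite{chaos}. We know of no earlier bounds on
the threshold which are sharp over arbitrary universal grammars.

Several of our tools come from elsewhere. Griffiths and Kalish \cite{gk}
observed that iterated Bayesian learning is a Gibbs sampler. With a
standard, (\ref{lde}) is Eigen's equation \cite{eig}, whose mean fitness
is given by a variational principle; see \cite{her}.

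There is also a close analogy with replicable learning. The exponential
weights of Section \ref{det} are used there by Bun et al.\ \cite{bun},
with a sample size quadratic in $\log n$. The exponent $3/2$ appears in
a lower bound of Larsen, Mathiasen, Pabbaraju and Svendsen \cite{lar},
proved by means of a random walk on a Cayley graph. The use of square
roots of densities in Section \ref{stoch} follows the idea of
\cite{foam}, and the information bound in that section is standard
\cite{ho}. The functional inequalities used in Section \ref{lower} can
be found in \cite{dsc,gross}.

\section{General bounds on the language dynamical equation}
\label{general}

For the batch learner, put $\cE(g)=\langle g,(1-Q)g\rangle$.

\begin{lemma}\label{form}
The matrix $Q$ is symmetric, with
$\langle g,Qg\rangle=\E\bigl(\E[g(I)\mid S]^2\bigr)$, and
$$
\cE(g)=\tfrac12\E\bigl(g(I)-g(I')\bigr)^2
=\min_{\hat g}\E\bigl(g(I)-\hat g(S)\bigr)^2 .
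$$
\end{lemma}
\begin{proof}
Given $S$, the variables $I$ and $I'$ are independent and have the same
distribution. Both expressions for $\cE(g)$ equal
$\E\Var(g(I)\mid S)$.
\end{proof}

In particular $0\le\cE(g)\le\|g\|^2$. Also, $\cE(g)$ does not increase
when $b$ is increased, or when $g$ is composed with a $1$-Lipschitz
function. The last formula lets us bound $\cE(g)$ by exhibiting any
estimator of $g(I)$, whether or not a child would use it.

\begin{definition}
The grammar $c$ is \emph{$\rho$-retained} if there is a nonzero
$g\ge0$, vanishing outside $B(c,\rho)$, with $\cE(g)\le\rho\|g\|^2$.
\end{definition}

This condition characterizes coherence, for each universal grammar
separately.

\begin{theorem}\label{criterion}
Suppose that $c$ is $\rho$-retained, where $\rho\le1/12$.
\begin{enumerate}
\item If the bonus is $12\rho$ on $B(c,\rho)$ and $0$ elsewhere, there
is an equilibrium of coherence at least $1-12\rho$.
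\item If $c$ is the standard, every solution with $x_c(0)>0$ converges
to the same equilibrium, whose coherence is at least $1-6\rho$.
\end{enumerate}
Conversely, if some bonus of size at most $\epsilon$ admits an
equilibrium of coherence at least $1-\epsilon$, then some grammar is
$7\sqrt\epsilon$-retained.
\end{theorem}
\begin{proof}
Write $B=B(c,\rho)$ and $h_i=\dist(i,c)$. By the triangle inequality,
the coherence of $x$ is at least $1-2\sum x_ih_i$.

For a positive function $f$, let $\lambda(f)$ be the largest eigenvalue
of $y\mapsto Q(fy)$. This map is similar to the positive semidefinite
matrix $f^{1/2}Qf^{1/2}$. Testing that matrix on $f^{-1/2}g$ gives
\begin{equation}\label{ray}
\lambda(f)\ge\frac{\langle g,Qg\rangle}{\langle g,g/f\rangle}
\ge(1-\rho)\min_Bf .
\end{equation}
Let $Y(f)$ be the set of probability vectors with $Q(fy)=\lambda(f)y$.
It is convex, and it is nonempty by the Perron--Frobenius theorem.
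Summing coordinates, we get
\begin{equation}\label{mean}
\sum_iy_if_i=\lambda(f),\qquad y\in Y(f).
\end{equation}

For (1), let $K$ be the set of populations with $\sum x_ih_i\le6\rho$.
Take $x\in K$, and let $f=f(x)$ be given by (\ref{fit}). The triangle
inequality gives $|f_c-f_i|\le\rho$ on $B$, while outside $B$
$$
f_c-f_i\ge12\rho+\sum_jx_j(h_i-2h_j)\ge h_i .
$$
Since $f_c\le3$, (\ref{ray}) gives $\lambda(f)\ge f_c-4\rho$. For
$y\in Y(f)$ it follows from (\ref{mean}) that
$\sum_{i\notin B}y_ih_i\le5\rho$, and so $y\in K$. The correspondence
$x\mapsto Y(f(x))$ has a closed graph. By Kakutani's theorem it has a
fixed point in $K$, and this is an equilibrium of (\ref{lde}).

For (2) we have $f=2-h$, so $\lambda(f)\ge2-3\rho$, and
$\sum y_ih_i\le3\rho$ on $Y(f)$. The solutions of (\ref{lde}) are the
normalized solutions of $\dot y=Q(fy)$. The irreducible block of $Q$
containing $c$ contains every $i$ with $a_{ic}>0$. On the other blocks
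$f=1$, and the eigenvalues are at most $1$. Hence $\lambda(f)$ is simple
and belongs to the block of $c$, and convergence follows.

For the converse we may assume $\rho:=7\sqrt\epsilon\le1$. Choose $c$
with $\sum x_ih_i\le\epsilon$. Then $f_i\le2+2\epsilon-h_i$ and
$\phi\ge2-\epsilon$. The function $u=fx$ satisfies $Qu=\phi u/f$, so
$$
0\le\cE(u)=\langle u^2,(f-\phi)/f\rangle
\le3\epsilon\|u\|^2-\tfrac13\langle u^2,h\rangle .
$$
Let $g$ equal $u$ on $B$ and $0$ elsewhere. Then
$\|u-g\|^2\le(9\epsilon/\rho)\|u\|^2\le\|u\|^2/2$, and
$$
\cE(g)\le2\cE(u)+2\|u-g\|^2\le(24\epsilon/\rho)\|u\|^2
\le\rho\|g\|^2 .\qedhere
$$
\end{proof}

\section{Deterministic grammars}\label{det}

We shall use a test function which decays exponentially with the
distance to $c$. To estimate it with small relative error, one needs
that distance to within about $1/\log n$. An empirical frequency would
take $(\log n)^2$ sentences, and so would the usual error bound for a
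consistent grammar. We combine the two, using the second as a control
variate for the first.

\begin{lemma}\label{twostage}
Let $H,K\ge1$ and $0<\rho\le1$. Suppose that $B(c,\rho/2)$ contains at
least a fraction $e^{-H}$ of the list. Suppose also that for each $m$
some rule turns $m$ sentences into a map $\hat G$ from meanings to
forms, whose error $\err=\mu(\hat G\ne G_i)$ satisfies
$$
\PP(m\cdot\err>H+Kt)\le e^{-t},\qquad t\ge0,
$$
for every parent $i$. Then $c$ is $\rho$-retained when
$b\ge C(H/\rho)^{3/2}$, where $C$ depends only on $K$.
\end{lemma}
\begin{proof}
Let $h_i=\dist(i,c)$, $L=4H/\rho$ and $g=e^{-Lh}$. Let
$m=\lfloor b/2\rfloor$. For large $C$ we have $m\ge b/3$ and $m\ge4L$.

Fix the parent $i$, and form $\hat G$ from the first $m$ sentences. If
$z_1,\dots,z_m$ are the meanings of the next $m$ sentences, put
\begin{gather*}
\xi_r=\mathbf 1[G_i(z_r)\ne G_c(z_r)]
-\mathbf 1[\hat G(z_r)\ne G_c(z_r)],\\
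\hat h=\mu(\hat G\ne G_c)+\frac1m\sum_{r=1}^m\xi_r .
\end{gather*}
Then $\hat h$ is a function of $S$. Given $\hat G$, the $\xi_r$ are
independent, $|\xi_r|\le1$, $\E\xi_r^2\le\err$, and
$\Delta=\hat h-h_i$ has mean zero. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$
\E[e^{-2L\Delta}\mid\hat G]\le e^{sm\cdot\err},\qquad
s=\frac{4L^2}{m^2}\le\frac{576\rho}{C^2H}.
$$
By Jensen's inequality $\E e^{-L\Delta}\ge1$. Therefore
$$
\E(e^{-L\Delta}-1)^2\le\E e^{-2L\Delta}-1
\le\frac{e^{sH}}{1-Ks}-1\le\frac\rho4
$$
if $C$ is large. This holds for every $i$, so the estimator
$\hat g=e^{-L\hat h}$ in Lemma \ref{form} gives
$\cE(g)\le\rho\|g\|^2/4$.

Finally, let $g_0=\max(g-e^{-4H},0)$. It vanishes outside $B(c,\rho)$,
and $\cE(g_0)\le\cE(g)$. Since $g\ge e^{-2H}$ on $B(c,\rho/2)$, we have
$\|g\|\ge e^{-5H/2}$. Hence $\|g_0\|\ge\|g\|-e^{-4H}\ge\|g\|/2$, and
$\cE(g_0)\le\rho\|g_0\|^2$.
\end{proof}

\begin{theorem}\label{detthm}
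There is an absolute constant $C$ such that, for deterministic grammars
and $0<\rho\le1$:
\begin{itemize}
\item if the list has size $n\ge2$ and $b\ge C(\rho^{-1}\log n)^{3/2}$,
then every grammar is $\rho$-retained;
\item if there are two forms, the VC dimension is at most $d$ (where
$d\ge1$), and $b\ge C(d\rho^{-1}\log(2/\rho))^{3/2}$, then some grammar
is $\rho$-retained.
\end{itemize}
\end{theorem}
\begin{proof}
In the first case let $\hat G$ be any consistent grammar. The union
bound gives $\PP(\err>u)\le ne^{-mu}$, so Lemma \ref{twostage} applies
with $H=1+\log n$ and $K=1$.

In the second case we use two known results. By Haussler's packing
bound \cite{hau}, the list is covered by at most $e(d+1)(4e/\rho)^d$
balls $B(c,\rho/2)$; we take the fullest of them. Hanneke's learning
rule \cite{han} has error $O((d+\log(1/\delta))/m)$ with probability at
least $1-\delta$, for every $\delta$ and every target. So the lemma
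applies with $H=O(d\log(2/\rho))$ and $K=O(1)$.
\end{proof}

\section{Stochastic grammars}\label{stoch}

Now the sentences remain noisy even when the grammar is known. The
saving over $(\log n)^2$ comes from another source: the parent has only
$\log n$ units of information to give, and cannot give them at every
scale of the sample size.

\begin{theorem}\label{stochthm}
Fix $0<\rho\le1$, and let $n$ be large. If
$b\ge1000\rho^{-3}(\log n)^2/\log\log n$, then every universal grammar
of size at most $n$ contains a $\rho$-retained grammar.
\end{theorem}
\begin{proof}
Put $\Lambda=\log n$. Let $v_i=\sqrt{P_i}$, a unit vector in Euclidean
space. By the Cauchy--Schwarz inequality, $\dist(i,j)\le|v_i-v_j|$.

Let $\hat v_m$ be the square root of the conditional distribution of
sentence $m+1$ given the first $m$ sentences, and let
$r_m=\E|v_I-\hat v_m|^2$. The squared Hellinger distance is at most the
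relative entropy. So $r_m$ is at most the conditional mutual information
between $I$ and sentence $m+1$, given the earlier sentences, and the
chain rule gives $\sum_mr_m\le\Lambda$. The sum of $1/m$ over
$\Lambda\le m\le\Lambda^{3/2}$ exceeds $\frac13\log\Lambda$. We can
therefore fix an $m$ in this range with
$$
mr_m\le3\Lambda/\log\Lambda .
$$
In particular $r_m=o(1)$ and $m\le b$.

Let $\psi_i=\E[\hat v_m\mid I=i]$, so that
$$
r_m=\E|v_I-\psi_I|^2+\E|\psi_I-\hat v_m|^2 .
$$
Averaging $\hat v_m$ over $\lfloor b/m\rfloor$ disjoint blocks of $S$,
we estimate $\psi_I$ with mean square error at most $2mr_m/b$. Lemma
\ref{form}, applied to each coordinate, gives
\begin{equation}\label{slow}
\E|\psi_I-\psi_{I'}|^2\le\frac{12\Lambda}{b\log\Lambda}.
\end{equation}

Put $L=144\Lambda/\rho^2$. Let $g_y(i)$ be the square root of the
density at $y$ of the Gaussian distribution with mean $\psi_i$ and
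covariance $L^{-1}$ times the identity. Then
$$
\int\bigl(g_y(i)-g_y(j)\bigr)^2dy
=2-2e^{-L|\psi_i-\psi_j|^2/8}\le\frac L4|\psi_i-\psi_j|^2 .
$$
Together with (\ref{slow}), this gives
$$
\int\cE(g_y)\,dy\le\frac{216\Lambda^2}{\rho^2b\log\Lambda}\le\frac\rho4,
\qquad\text{while}\qquad\int\|g_y\|^2dy=1 .
$$

It remains to localize. Call $i$ good if $|v_i-\psi_i|\le\rho/3$. All
but a fraction $o(1)$ of the grammars are good. Let $c(y)$ be a good
grammar $j$ for which $\psi_j$ is nearest to $y$. Suppose that $i$ is
good and that $Y$ is drawn from its Gaussian. For each $j$ with
$|\psi_j-\psi_i|>\rho/3$, the probability that $Y$ is at least as close
to $\psi_j$ as to $\psi_i$ is at most $e^{-L\rho^2/72}=n^{-2}$. Hence
$\dist(i,c(Y))\le\rho$ with probability at least $1-1/n$.

Let $\tilde g_y$ equal $g_y$ on $B(c(y),\rho)$ and $0$ elsewhere. We
have shown that $\int\|g_y-\tilde g_y\|^2dy=o(1)$. Therefore
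$$
\int\cE(\tilde g_y)\,dy\le\rho/2+o(1),\qquad
\int\|\tilde g_y\|^2dy=1-o(1),
$$
and $\cE(\tilde g_y)<\rho\|\tilde g_y\|^2$ for some $y$.
\end{proof}

Theorems \ref{criterion}, \ref{detthm} and \ref{stochthm}, with
$\rho=\epsilon/12$, prove Theorem \ref{main}(1) and the first part of
Theorem \ref{vc}.

\section{Languages which cannot be kept}\label{lower}

We now prove Theorem \ref{main}(2). The grammars will have many binary
parameters, each of which can pass from one value to the other by steps
too small for a child to detect. A parameter in transit is expensive to
describe. To keep $n$ small, we group the parameters into modules, and
allow only one parameter of each module to be in transit.

Fix $0<\epsilon<1$ and a large even integer $m$. Define $k$ and $M$ as
follows.
\begin{itemize}
\item Deterministic case: $k=\lceil4m^2/\epsilon\rceil$ and
$e^M=k(m+1)2^{m^2}$.
\item Stochastic case: $k=\lceil12\epsilon^{-1}\log m\rceil$ and
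$e^M=k(m+1)$.
\end{itemize}
In both cases $M\le\epsilon k/4$ for large $m$. In this section $C$
denotes absolute constants.

\subsection*{One module}
A \emph{site} is a pair $\sigma=(\alpha,t)$, where $\alpha$ is an edge
of the cube $[0,1]^k$ and $t\in\{0,\dots,m\}$. Let $p(\sigma)$ be the
point of $\alpha$ whose varying coordinate equals $\sin^2(\pi t/2m)$. We
define a distribution $\nu_\sigma$ on grammars for each site, and a list
of grammars.
\begin{itemize}
\item In the stochastic case, $\nu_\sigma$ is concentrated on one
grammar. It chooses $l\in\{1,\dots,k\}$ uniformly, and utters $l$
together with a bit of mean $p_l(\sigma)$. The list has one entry for
each site.
\item In the deterministic case, the meanings $(l,r)$ are uniform on
$\{1,\dots,k\}\times\{1,\dots,m^2\}$. Under $\nu_\sigma$ the forms
$G(l,r)$ are independent bits with means $p_l(\sigma)$. For each edge
$\alpha$, we enter each grammar $G$ in the list
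$$
\Bigl\lceil2^{m^2}\sum_{t=0}^m\nu_{(\alpha,t)}(G)\Bigr\rceil
$$
times. The quantity being rounded is either $0$ or at least $1$,
because of the term $t=m/2$.
\end{itemize}
Every edge contributes the same number of entries, and the list has at
most $2^ke^M\le e^k$ entries. Let $\pi$ be the distribution on distinct
grammars given by a uniform entry, and let $\nu$ be the average of the
$\nu_\sigma$. Rounding costs at most a factor $2$, so
\begin{equation}\label{factor}
\nu/2\le\pi\le2\nu .
\end{equation}
If $p(\sigma)$ is a vertex $v$ of the cube, then $\nu_\sigma$ is
concentrated on a grammar which depends only on $v$. We denote this
grammar by $v$ as well.

Let the child hear a Poisson number of sentences of the module, with
mean $km^2$. Let $Q_1$ be the resulting batch learning operator on
$L^2(\pi)$, and let $\cE_1$ be its form. Lemma \ref{form} holds for
these too. Write $\Ent(u)=\E u\log u-\E u\log\E u$.

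\begin{lemma}\label{lsi}
With $A=Ckm^2$, every function $g$ satisfies
$$
\Ent_\pi(g^2)\le A\,\cE_1(g)+\epsilon k\,\E_\pi g^2 .
$$
\end{lemma}
\begin{proof}
Let $\hat g$ be the best estimator of $g$ under $\pi$. Let $R(\sigma)$
be its mean square error when the parent is drawn from $\nu_\sigma$. By
(\ref{factor}), the average of $R$ over the sites is at most
$2\cE_1(g)$. Put $\bar g(\sigma)=\E_{\nu_\sigma}g$. We claim that, for
consecutive sites $\sigma,\sigma'$ of an edge,
\begin{equation}\label{local}
\Var_{\nu_\sigma}(g)\le CR(\sigma),\qquad
\bigl(\bar g(\sigma)-\bar g(\sigma')\bigr)^2
\le C\bigl(R(\sigma)+R(\sigma')\bigr).
\end{equation}

The first inequality is trivial in the stochastic case. In the
deterministic case $\nu_\sigma$ is a product measure, and the record
reveals each coordinate independently with probability $1-1/e$. By the
orthogonal decomposition of functions on a product space, the
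conditional mean of $g$ has variance at most
$(1-1/e)\Var_{\nu_\sigma}(g)$. So every estimator has mean square error
at least $\Var_{\nu_\sigma}(g)/e$.

It follows that $\E(\hat g-\bar g(\sigma))^2\le CR(\sigma)$ at the site
$\sigma$. The varying bits at $\sigma$ and $\sigma'$ have Hellinger
affinity $\cos(\pi/2m)$. The two distributions of the record therefore
have affinity at least $\cos(\pi/2m)^{m^2}$ in the deterministic case,
and $\exp(-m^2(1-\cos(\pi/2m)))$ in the stochastic case. Both numbers
are at least $1/4$, so the minimum of the two distributions has mass at
least $1/32$. Integrating
$$
(\bar g(\sigma)-\bar g(\sigma'))^2
\le2(\hat g-\bar g(\sigma))^2+2(\hat g-\bar g(\sigma'))^2
$$
against this minimum proves the second inequality in (\ref{local}).

Now choose a uniform site $\sigma=(\alpha,t)$, and draw $G$ from
$\nu_\sigma$. Let $V,V'$ be the endpoints of $\alpha$ in random order.
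Then $G$ has distribution $\nu$, and $V$ is a uniform vertex. Summing
(\ref{local}) along the edge, with the Cauchy--Schwarz inequality, gives
\begin{equation}\label{wire}
\E\bigl(g(G)-g(V)\bigr)^2+\E\bigl(g(V)-g(V')\bigr)^2\le Cm^2\cE_1(g).
\end{equation}
Let $F(v)=\E[g(G)^2\mid V=v]^{1/2}$. By the triangle inequality in
$L^2$,
$$
\bigl(F(v)-|g(v)|\bigr)^2\le\E[(g(G)-g(v))^2\mid V=v].
$$
So (\ref{wire}) gives $\E(F(V)-F(V'))^2\le Cm^2\cE_1(g)$. Gross's
logarithmic Sobolev inequality on the cube \cite{gross} states that
$$
\Ent(F(V)^2)\le\tfrac k2\,\E\bigl(F(V)-F(V')\bigr)^2 .
$$
Given $V$, each possible value of $G$ has probability at least $e^{-M}$.
Hence $g(G)^2\le e^MF(V)^2$, and
$$
\Ent_\nu(g^2)=\Ent(F(V)^2)+\E\,g(G)^2\log\frac{g(G)^2}{F(V)^2}
\le Ckm^2\cE_1(g)+M\E_\nu g^2 .
$$
Finally, $\Ent(u)=\inf_{s>0}\E(u\log(u/s)-u+s)$, and the integrand is
nonnegative. So (\ref{factor}) gives $\Ent_\pi\le2\Ent_\nu$ and
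$\E_\nu g^2\le2\E_\pi g^2$. Since $4M\le\epsilon k$, the lemma follows.
\end{proof}

\subsection*{Many modules}
We may assume $A\ge1$. Take $D=\lceil20A/(\epsilon k)\rceil$ modules. A
grammar now consists of one entry from each of the $D$ lists. It speaks
by naming a uniformly random module and uttering a sentence of that
module. There are at most $e^{Dk}$ grammars.

\begin{lemma}\label{smooth}
If $b\le Dkm^2/2$, then every $g\ge0$ satisfies
$$
\bigl\|\E[g(I)\mid S]\bigr\|\le\tfrac1{10}\|g\|+e^{\epsilon Dk}\|g\|_1 .
$$
\end{lemma}
\begin{proof}
Averaging $g$ over repeated entries preserves the left side and does not
increase the right. So we may regard $g$ as an element of
$L^2(\pi^{\otimes D})$. Normalize it so that $\|g\|_1=1$. We may assume
that $\|g\|\ge e^{\epsilon Dk}$, since otherwise the claim is trivial.

Suppose that the child hears a Poisson number of sentences, with mean
$Dkm^2$. Then the modules are independent, and the learning operator is
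$Q_1^{\otimes D}$. This number is at least $b$ with probability at least
$1/2$, so by monotonicity in $b$,
$\langle g,Qg\rangle\le2\langle g,Q_1^{\otimes D}g\rangle$. Let
$\mathcal L$ be the sum of the operators $1-Q_1$ acting on the $D$
factors. The eigenvalues of $Q_1$ lie in $[0,1]$, and
$\lambda\le e^{\lambda-1}$. Hence
\begin{equation}\label{heat}
\langle g,Qg\rangle\le2\|e^{-\mathcal L/2}g\|^2 .
\end{equation}

The functions $u_s=e^{-s\mathcal L}g$ are nonnegative and have mean $1$.
Put $\ell(s)=\log\|u_s\|^2$. Jensen's inequality gives
$\Ent(u_s^2)\ge\ell(s)\|u_s\|^2$. Subadditivity of entropy and Lemma
\ref{lsi} give
$\Ent(u_s^2)\le A\langle u_s,\mathcal Lu_s\rangle+\epsilon Dk\|u_s\|^2$.
Thus
$$
\ell'(s)=-\frac{2\langle u_s,\mathcal Lu_s\rangle}{\|u_s\|^2}
\le-\frac2A\bigl(\ell(s)-\epsilon Dk\bigr).
$$
Since $\ell(0)\ge2\epsilon Dk$, we obtain
$$
\ell(0)-\ell(1/2)\ge(1-e^{-1/A})\epsilon Dk
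\ge\frac{\epsilon Dk}{2A}\ge10 .
$$
The claim now follows from (\ref{heat}) and Lemma \ref{form}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
Take any unbiased learner, with matrix $\tilde Q$ and output $J$. Since
$J$ is uniform, $(\tilde Q^{T}g)(j)=\E[g(I)\mid J=j]$. Since $J$ depends
on $I$ only through $S$, we have
$\|\tilde Q^Tg\|\le\|\E[g(I)\mid S]\|$.

Let $u$ be the density of the population with respect to the uniform
measure. Then $\dot u=\tilde Q^T(fu)-\phi u$, with $f\le3$ and
$\phi\ge1$. Lemma \ref{smooth} gives
\begin{equation}\label{decay}
\frac d{dt}\|u\|\le3e^{\epsilon Dk}-\tfrac12\|u\|,
\qquad\text{so}\qquad\limsup_{t\to\infty}\|u\|\le6e^{\epsilon Dk}.
\end{equation}

Round a grammar by replacing the entry in each module with a random
endpoint of its edge. This moves the grammar by at most $1/k$, and
carries the uniform measure to the uniform measure on $\{0,1\}^{Dk}$.
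The rounded population thus has relative entropy at most
$\E u\log u\le\log\|u\|^2$. Let its coordinates have means
$(1+\theta_l)/2$. Subadditivity and Pinsker's inequality give
$\sum_l\theta_l^2/2\le\log\|u\|^2$. The coherence of the rounded
population is $\frac12+\sum_l\theta_l^2/(2Dk)$, so that of the original
one is at most
$$
\frac12+\frac2k+\frac{\log\|u\|^2}{Dk}.
$$
By (\ref{decay}), its upper limit is at most $1/2+3\epsilon$ when $m$ is
large.

Given $n$, take the largest even $m$ with $Dk\le\log n$. For fixed
$\epsilon$ we have $D=\Theta(m^2)$. In the deterministic case
$\log n=\Theta(m^4)$ and $Dkm^2=\Theta(m^6)$. In the stochastic case
$\log n=\Theta(m^2\log m)$ and $Dkm^2=\Theta(m^4\log m)$. In both cases
$Dkm^2/2=\Theta(b_n)$. Replacing $\epsilon$ by $\epsilon/4$ completes
the proof.
\end{proof}

The repetitions in these lists are not essential. One can add a meaning
of probability $\delta$ on which all the entries differ. This changes
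the overlaps by at most $\delta$, and adds at most
$\sqrt{b\delta}\,\|g\|$ to the bound in Lemma \ref{smooth}. For small
$\delta$, (\ref{decay}) still holds.

\section{Linear threshold grammars}\label{linear}

Let the meanings be standard Gaussian vectors $z\in\mathbb R^d$, and let
the grammars be $G_u(z)=\operatorname{sign}(u\cdot z)$, for unit vectors
$u$. The VC dimension is $d$, and
$$
a_{uv}=\frac12+\frac1\pi\arcsin(u\cdot v).
$$
The uniform measure on the list is replaced by the uniform measure
$\omega$ on the sphere. Populations are probability measures, and the
sums in (\ref{lde}) become integrals. There is no bonus, so $1\le f\le2$.

The $b$ meanings cut the sphere into cells, and the child picks a
uniform point of the parent's cell. By symmetry, the child lies at a
random angle $\Theta$ from the parent, in a uniformly random direction.
The expectation of $1/\omega(\text{cell of }u)$ is the expected number
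of cells, which is finite. By dominated convergence, $Q$ therefore has a
continuous density. We now prove the second part of Theorem \ref{vc}.

\subsection*{Few sentences}
Let $b'=\max(b,d)\le C_1d^{3/2}$ and $\theta=d/(10b')$. By Sauer's lemma
there are at most $(eb'/d)^d$ cells. A cap of angle $\theta$ has measure
at most $\theta^{d-1}$. Each cell thus contributes at most
$2\theta^{d-1}$ to the probability that the child is within $\theta$ of
the parent or of its antipode. Hence
$$
\PP(|\cos\Theta|>\cos\theta)\le2(eb'/d)^d\theta^{d-1}=o(1).
$$
Put $\eta=\epsilon/2$ and $L=\eta(d-1)$. Since
$d\theta^2\ge1/(100C_1^2)$, we can choose $C_1$ so small that, for large
$d$,
\begin{equation}\label{step}
\E\exp\bigl(-\eta L(1-|\cos\Theta|)\bigr)\le1/8 .
\end{equation}

Let $\Psi(u,v)=\cosh(L\,u\cdot v)$, and write $t=u\cdot v$. If $u'$ is a
child of $u$, then
$u'\cdot v=t\cos\Theta+\zeta\sqrt{1-t^2}\sin\Theta$, where $\zeta$ is a
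coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Using
$\E e^{s\zeta}\le e^{s^2/(2(d-1))}$ and
$\sin^2\Theta\le2(1-|\cos\Theta|)$, we get
$$
\E[\Psi(u',v)\mid\Theta]
\le\exp\bigl(L|t||\cos\Theta|+\eta L(1-|\cos\Theta|)\bigr).
$$
If $|t|\le2\eta$, this is at most $e^{2\eta L}$. Otherwise its
expectation is at most $e^{L|t|}/8\le\Psi(u,v)/4$, by (\ref{step}). So
$Z=\iint\Psi\,dx\,dx$ satisfies
$$
\dot Z\le4\bigl(Z/4+e^{2\eta L}\bigr)-2Z,
$$
and $\limsup Z\le4e^{2\eta L}$. By Jensen's inequality,
$\iint|u\cdot v|\,dx\,dx\le L^{-1}\log(2Z)$. Since
$a_{uv}\le(1+|u\cdot v|)/2$, the coherence has upper limit at most
$1/2+\eta+(\log8)/(2L)\le1/2+\epsilon$.

\subsection*{Many sentences}
Fix a unit vector $c$, and write $t_u=u\cdot c$ and
$h_u=\dist(u,c)$. Note that $h_u\le\sqrt{(1-t_u)/2}$. Put
$\eta=\epsilon^2/50$ and $\delta=\eta/100$.

Let $g(u)=e^{Lt_u}$, where $L=Nd$. Let $q$ be the probability measure
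proportional to $g^2\omega$. Its relative entropy is nonnegative, and
the cap $\{1-t_u\le1/N\}$ has measure at least $(3\sqrt N)^{-d}$. Hence
$$
2L\int(1-t_u)\,dq\le-\log\int e^{-2L(1-t_u)}d\omega
\le2d+d\log(3\sqrt N).
$$
We can thus fix $N$, depending only on $\epsilon$, so that
$\int h\,dq\le\delta$.

The logarithm of $W(s)=\int e^{st_u}d\omega$ is $1$-Lipschitz. Given
$\Theta$, the vector $I+I'$ has a uniform direction and length
$2\cos(\Theta/2)$. Therefore
$$
\frac{\langle g,Qg\rangle}{\|g\|^2}
=\frac{\E\,W(2L\cos(\Theta/2))}{W(2L)}
\ge\E e^{-L\Theta^2/4}\ge1-\frac{\sqrt L}2\,\E\Theta .
$$
In a class of VC dimension $d$, a sample from the posterior has expected
error at most $2d/b$ \cite{hks}. So $\E\Theta\le2\pi d/b$, and the ratio
is at least $1-\delta$ when $b\ge C_2d^{3/2}$. For any population, the
fitness satisfies $1/f\le1/f_c+h$. The first inequality of (\ref{ray})
now gives
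\begin{equation}\label{load}
\lambda(f)\ge\frac{1-\delta}{1/f_c+\delta}\ge f_c-6\delta .
\end{equation}

Symmetry takes the place of the bonus. Let $K$ be the set of populations
$x$ which are invariant under the rotations fixing $c$ and satisfy
$\int(1-t_v)\,dx(v)\le\eta$. If $v$ is drawn from such an $x$, then
$u\cdot v-t_ut_v$ has mean square at most $1/(d-1)$. So, uniformly as
$d\to\infty$,
$$
\pi(f_c-f_u)=\int\bigl(\arcsin t_v-\arcsin(t_ut_v)\bigr)dx(v)+o(1).
$$
The integrand is odd and nondecreasing in $t_v$. It is at least
$t_v(1-t_u)$ when $t_v\ge0$, and it is always at least $-\pi h_u$. The
set where $t_v<0$ has mass at most $\eta$. It follows that
$$
\pi(f_c-f_u)\ge(1-\eta)(1-t_u)-\eta\pi h_u-o(1)
\ge\tfrac12(1-t_u)-5\eta^2-o(1).
$$
By (\ref{mean}) and (\ref{load}), every $y\in Y(f)$ satisfies
$$
\int(1-t_u)\,dy\le12\pi\delta+10\eta^2+o(1)\le\eta .
$$

Since $Q$ has a continuous nonnegative kernel, $\lambda(f)$ has a
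nonnegative eigenfunction, and averaging over the rotations fixing $c$
gives an invariant one. Thus $x\mapsto Y(f(x))\cap K$ has nonempty
convex values. Its graph is closed in the weak topology, in which $K$ is
compact. The Kakutani--Fan--Glicksberg theorem gives an equilibrium in
$K$. Its coherence is at least
$1-2\int h\,dx\ge1-\sqrt{2\eta}\ge1-\epsilon$. This completes the proof
of Theorem \ref{vc}. \qed

\section{The comparison with learning}\label{compare}

For the batch learner,
$Q_{ij}\le\bigl(\sum_w\sqrt{P_i(w)P_j(w)}\bigr)^b
\le e^{-b\dist(i,j)^2/2}$. So $O(\log n)$ sentences bring a child within
any fixed distance of the parent with high probability. Read as bounds
on the size of universal grammar, our results say that $b$ sentences
guarantee:
\begin{itemize}
\item learning by an individual, for $n$ up to $\exp\Theta(b)$;
\item coherence of deterministic grammars, in the sense of Theorem
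\ref{main}(1), for $n$ up to $\exp\Theta(b^{2/3})$;
\item coherence of stochastic grammars, in the same sense, for $n$ up to
$\exp\Theta(\sqrt{b\log b})$.
\end{itemize}
No unbiased algorithm improves on the batch learner in the last two
orders. In the deterministic example of Section \ref{lower}, with $b$ of
order $b_n$, a child disagrees with the parent on only a fraction
$O((\log n)^{-1/2})$ of the meanings, and the common language is
nevertheless lost.

The time needed for \emph{exact} identification can err in the other
direction. The model of \cite{riv} is a list of deterministic grammars,
in which the events $G_i(z)=G_0(z)$ are independent, with probabilities
$p_i$. For uniform $p_i$ it takes order $n$ words to identify $G_0$. By
Theorem \ref{detthm}, $O((\log n)^{3/2})$ words suffice to keep a
population close to $G_0$.

Two questions remain open. First, we do not know whether the bonus in
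Theorem \ref{main}(1) can be dropped for every universal grammar, as it
can for linear thresholds. For deterministic grammars, Theorem
\ref{detthm} allows it to be as small as $O(b^{-2/3}\log n)$. Second, we
have proved convergence to the coherent equilibrium only in the presence
of a standard. For the fitness (\ref{fit}) we have proved that such an
equilibrium exists, but not that it is stable.

\end{document}
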